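\documentclass[12pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\qd}{\hfill$\blacksquare$}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\XX}{\boldsymbol{X}}
\newcommand{\YY}{\boldsymbol{Y}}
\newcommand{\oH}{\overline{H}}
\newcommand{\uH}{\underline{H}}
\newcommand{\Haar}{\mathrm{Haar}}
\allowdisplaybreaks

\title{Channel Coding and Lossy Source Coding\\
Using a Randomly Rotated Lattice:\\
White Gaussian Noise Is the Worst Regular Noise of a Given Entropy Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
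\begin{document}
\maketitle

\begin{abstract}
Codes with real alphabets are built from one lattice, a uniformly random
rotation, and a constrained random number generator. Sources may have
arbitrary memory and side information, but are assumed to be regular: the
power is bounded, and the entropy rate is continuous under the addition of
weak Gaussian noise. We prove that if a sequence of lattices corrects white
Gaussian noise, then its random rotation corrects every regular noise of
smaller spectral sup-entropy rate under maximum a posteriori decoding. For
noise of bounded power confined to a set whose neighborhood has a smaller
volume exponent, the block error probability is at most twice the Gaussian one
plus an exponentially small term. The proof rests on a one-sided form of the
entropy power inequality, valid up to a sublinear term for smoothed vectors of
bounded power: after a random rotation, one summand can be made Gaussian while
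the other is kept. As a consequence, any lattices that are optimal for Gaussian
noise attain Muramatsu's channel coding and lossy source coding rates for all
regular sources. The lossy code uses a union of cosets with an arbitrarily
small exponent. No efficient algorithm is claimed.
\end{abstract}

\section{Introduction}

This paper asks which property of a structured code makes it usable for general
channels and sources. Muramatsu \cite{M13} builds such codes from the cosets
$\{x:Ax=c\}$ of a function $A$. The encoder is a constrained random number
generator, which samples from a given distribution restricted to a coset. The
analysis uses two facts. A source of small entropy can be recovered from $Ax$
(collision resistance), and $Ax$ is almost uniform for a source of large
entropy (balanced coloring). In \cite{M13} both follow from the hash property
of an ensemble of functions \cite{MM10}, and the alphabet of $x$ is finite.

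For real alphabets the natural function is reduction modulo a lattice, and the
counterpart of the hash property is the Minkowski--Hlawka average over an
ensemble of lattices \cite{L97}. That average says nothing about a given
lattice. What is usually known about a given lattice is its performance against
white Gaussian noise \cite{P94}\cite{LDA}\cite{POLAR}.

Our first contribution shows that this knowledge is enough. If a sequence of
lattices corrects white Gaussian noise, then its random rotation corrects every
regular noise of smaller spectral sup-entropy rate (Theorems~\ref{thm:crp} and
\ref{thm:general}). Regularity is a power bound together with a mild continuity
condition (Definition~\ref{df:regular}). The noise may be non-Gaussian,
non-stationary and non-ergodic, and its power may be far greater than that of
the Gaussian noise. The lattices need not be optimal, and the condition on them
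is also necessary. In geometric terms, the ball is asymptotically the hardest
shape to pack approximately with any given lattice, among sets of radius
$O(\sqrt n)$ whose volume exponent is stable under thickening.

The second contribution is the inequality behind this result
(Theorem~\ref{thm:main}). Let $V$ and $X$ be independent vectors of bounded
power, and let $U$ be a random rotation. Assume that $X$ contains a weak
Gaussian component and that its log-density is concentrated. Then
\[
  h(V+UX|U)\geq h(V+X^*)-o(n),
\]
where $X^*$ is white Gaussian with the entropy of $X$. The entropy power
inequality \cite{DCT} replaces both summands by Gaussian vectors. Here $V$ is
kept, so that it can be a codeword of a given code.

We next describe the closest earlier results known to us. Lapidoth \cite{LAP}
showed that Gaussian codebooks tolerate any noise of the same \emph{power}.
With a random rotation this holds for every fixed code by spherical symmetry,
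but such an argument cannot replace power by entropy. Campello, Dadush and Ling
\cite{CDL} proved that any lattices that are optimal for Gaussian noise achieve
the capacity of the white Gaussian channel when the encoder samples from a
random coset. Lattices for fading and multi-antenna channels have been obtained
from specially designed ensembles \cite{CLB}. For binary linear codes,
comparisons between memoryless symmetric channels are reviewed in \cite{PR25},
and scrambled Reed--Muller codes are treated on finite-state channels in
\cite{PKCR}. Information measures in rotationally invariant models have been
predicted by the replica method and related heuristics \cite{TCVS}\cite{R17a}.
We do not use those predictions. Borrowed techniques are credited where they
appear.

Section~\ref{sec:def} fixes the setting, and Section~\ref{sec:main} states the
comparison theorems. Sections~\ref{sec:channel} and \ref{sec:lossy} construct
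the two codes. Proofs are collected in Section~\ref{sec:proof}, and two
auxiliary lemmas are placed in the Appendix.

\section{Formal Description of Sources and Lattices}
\label{sec:def}

Logarithms are natural, $h$ is differential entropy, $H$ is discrete entropy,
and $|\cdot|$ is the Euclidean norm. The dimension $n$ runs through any
infinite set of integers and is often omitted. We write ``w.h.p.''\ for ``with
probability tending to one.'' The letters $Z,Z'$ denote standard Gaussian
vectors, and $U$ is uniform on the orthogonal group $O(n)$. These are
independent of all other variables unless stated otherwise. We put
\[
  \varphi(s)\equiv\tfrac12\log(2\pi es).
\]

Let $(\XX,\YY)=\{(X^n,Y^n)\}$ be a general source, where $X=X^n\in\RR^n$ has a
conditional density $\mu_{X|Y}$ and the alphabet of $Y=Y^n$ is arbitrary. Let
$\imath(X|Y)\equiv-\log\mu_{X|Y}(X|Y)$. Following \cite{HAN}, we define
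\begin{align*}
  \oH(\XX|\YY)&\equiv\inf\{t: P(\imath(X|Y)>nt)\to0\},\\
  \uH(\XX|\YY)&\equiv\sup\{t: P(\imath(X|Y)<nt)\to0\}.
\end{align*}
The quantities $\imath(X)$, $\oH(\XX)$ and $\uH(\XX)$ are defined in the same
way from the density $\mu_X$.

\begin{df}
\label{df:regular}
The source $(\XX,\YY)$ is \emph{regular} if $|X|^2\leq Kn$ for a constant $K$,
$h(X|Y)$ is finite, and
\begin{equation}
  \lim_{\delta\to0}\limsup_{n\to\infty}
  \frac1n\left[h(X+\sqrt\delta Z|Y)-h(X|Y)\right]=0.
  \label{eq:regular}
\end{equation}
\end{df}

\begin{rem}
\label{rem:regular}
By de Bruijn's identity, (\ref{eq:regular}) holds whenever the conditional
Fisher information of $X$ is $O(n)$. The bracket equals
$I(Z;X+\sqrt\delta Z|Y)$. Conditioning $X$ on an event of probability $p$
therefore changes a value $b$ of the bracket to at most $(b+\log2)/p$. Thus an
unbounded source, such as a Gaussian one, can be conditioned on a ball that
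contains it w.h.p.
\end{rem}

Let $\Lambda\subset\RR^n$ be a lattice of full rank with cell volume
$\det\Lambda$. We define
\[
  Ax\equiv Ux\bmod\Lambda,\qquad
  \C_A(c)\equiv\{x:Ax=c\},\qquad
  x_A(c|y)\equiv\arg\max_{x\in\C_A(c)}\mu_{X|Y}(x|y),
\]
where $Ax$ takes values in a fixed fundamental cell. The divergence of $AX$
from the uniform distribution is
\begin{align}
  D(AX|U,Y)&\equiv\log\det\Lambda-h(AX|U,Y)\notag\\
  &=\log\det\Lambda-h(X|Y)+H(X|AX,U,Y).
  \label{eq:DH}
\end{align}
For the white Gaussian source $X=\sqrt sZ$, we denote $H(X|AX,U)$ by
$H_\Lambda(s)$ and $D(AX|U)$ by $D_\Lambda(s)$. Let $P_\Lambda(s)$ be the
probability that $\sqrt sZ$ falls outside the Voronoi cell of $\Lambda$.

\begin{df}
A sequence $\{\Lambda_n\}$ has \emph{exponent} $t$ if
$[1/n]\log\det\Lambda_n\to t$. It is \emph{Poltyrev-good} if, in addition,
$P_{\Lambda_n}(s)\to0$ whenever $\varphi(s)<t$.
\end{df}

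Such sequences exist \cite{P94}. Examples include lattices built from sparse
parity-check matrices \cite{LDA} and polar lattices \cite{POLAR}. By scaling,
one Poltyrev-good sequence gives every exponent.

\section{Gaussian Comparison for Rotated Sources}
\label{sec:main}

\subsection{Entropy Inequality}

Let $N(X)$ be the pointwise entropy power, that is, the random variable defined
by $n\varphi(N(X))=\imath(X)$. For a vector $V$ with side information $T$, let
$I_V(s)\equiv I(V;V+\sqrt sZ|T)$. The next theorem is proved in
Section~\ref{sec:proof-main}.

\begin{thm}
\label{thm:main}
For all $K,\delta,\e>0$ there is $n_0$ with the following property. Let
$n\geq n_0$, and let $(V,T)$ and $S$ be independent, where $V,S\in\RR^n$
satisfy $E|V|^2\leq Kn$ and $|S|^2\leq Kn$. Then $X\equiv S+\sqrt\delta Z$
satisfies
\begin{equation}
  I(V;V+UX|U,T)\geq E[I_V(N(X))]-\e n.
  \label{eq:main}
\end{equation}
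\end{thm}

When $\imath(X)/n$ is concentrated, adding $h(X)$ to both sides gives the
inequality in the Introduction.

\begin{rem}
The rotation cannot be omitted. Let $V$ and $X$ be Gaussian with a common
covariance whose eigenvalues are $1$ and $4$ in equal numbers. The entropy
power of $X$ is $2$, and $h(V+\sqrt2Z)-h(V+X)=[n/4]\log(18/16)$.
\end{rem}

The lattice form is derived in Section~\ref{sec:proof-lattice}.

\begin{cor}
\label{cor:lattice}
For all $K,\delta,\e>0$ and all sufficiently large $n$, every $X$ as in
Theorem~\ref{thm:main}, every lattice $\Lambda$, and every $s>0$ satisfy
\begin{align}
  H(X|AX,U)&\leq H_\Lambda(s)+E[\imath(X)-n\varphi(s)]^++\e n,
  \label{eq:corH}\\
  D(AX|U)&\leq D_\Lambda(s)+E[n\varphi(s)-\imath(X)]^++\e n.
  \label{eq:corD}
\end{align}
\end{cor}

\subsection{Collision Resistance and Balanced Coloring}

Inequality (\ref{eq:corH}) leaves an uncertainty of $o(n)$ nats. The next
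theorem, proved in Section~\ref{sec:proof-crp}, removes it without changing the
lattice. For a compact set $\G\subset\RR^n$, let $\G^r$ be the set of points
within distance $r\sqrt n$ of $\G$.

\begin{thm}
\label{thm:crp}
Assume that $P_{\Lambda_n}(s)\to0$, and fix $K,r>0$ and $t<\varphi(s)$. There
is $\kappa>0$ such that the following holds for all sufficiently large $n$. If
$\G\subset\{x:|x|^2\leq Kn\}$ is compact and $\mathrm{vol}(\G^r)\leq e^{nt}$,
then for every distribution of $X$ on $\G$, the maximum a posteriori estimate
$\widehat X$ of $X$ from $(U,AX)$ satisfies
\[
  P(\widehat X\neq X)\leq 2P_{\Lambda_n}(s)+e^{-\kappa n}.
\]
\end{thm}

If $\G$ has positive volume, we may take $X$ uniform on $\G$. It follows that
the expected fraction of $U\G$ covered by its other lattice translates is at
most $4P_{\Lambda_n}(s)+2e^{-\kappa n}$.

For general sources we obtain the following theorem, which takes the place of
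the hash property. Its proof is in Section~\ref{sec:proof-general}.

\begin{thm}
\label{thm:general}
Let $(\XX,\YY)$ be regular.
\begin{enumerate}
\item[(a)] If $P_{\Lambda_n}(s)\to0$ and $\oH(\XX|\YY)<\varphi(s)$, then
$P(x_A(AX|Y)\neq X)\to0$.
\item[(b)] If $D_{\Lambda_n}(s)=o(n)$ and $\uH(\XX|\YY)\geq\varphi(s)$, then
$D(AX|U,Y)=o(n)$.
\end{enumerate}
\end{thm}

\begin{rem}
Part (a) gives the exact threshold of every sequence of lattices. If its
conclusion holds for all regular sources with $\oH(\XX|\YY)<\varphi(s)$, then
it holds for truncated white Gaussian sources, and so $P_{\Lambda_n}(s')\to0$
for all $s'<s$. Part (b) concerns normalized divergence only. We do not prove
convergence in variational distance.
\end{rem}

\section{Construction of Channel Code}
\label{sec:channel}

Let $\mu_{Y|X}$ be a channel with input alphabet $\RR^n$, and let $\mu_X$ be an
input density. Label each point of $\Lambda$ by a message in
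$\{1,\ldots,\lceil e^{nR}\rceil\}$, and let $Bx$ be the label of the lattice
point $Ux-Ax$. The encoder and the decoder share $U$, $B$, and a point $c$.

To send $m$, the encoder draws $x$ from $\{x\in\C_A(c):Bx=m\}$ with probability
proportional to $\mu_X(x)$. An error is declared if all these weights vanish.
The decoder outputs $Bx_A(c|y)$. This is the code of \cite{M13} with a lattice
in place of a matrix. Section~\ref{sec:proof-channel} proves the following
theorem.

\begin{thm}
\label{thm:channel}
Let the input--output pair $(\XX,\YY)$ be regular. Let $\{\Lambda_n\}$ have
exponent $t$ and satisfy $P_{\Lambda_n}(s)\to0$. If $R>0$ and
\[
  \varphi(s)>\oH(\XX|\YY),\qquad t+R<\uH(\XX),
\]
then there are $U,B,c$ for which the average error probability tends to zero.
In particular, every Poltyrev-good sequence, suitably scaled, attains every
rate below $\uH(\XX)-\oH(\XX|\YY)$.
\end{thm}

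\begin{rem}
Let $Y=GX+Z$ for a matrix $G$ with $\mathrm{tr}\,G^\top G=O(n)$, and let the
input be truncated white Gaussian of power $P$. This pair is regular by
Remark~\ref{rem:regular}. The limiting rate is
$\lim[1/2n]\log\det(I+PG^\top G)$ whenever this limit exists.
\end{rem}

\begin{rem}
If a map from $\RR^n$ to the input alphabet is allowed in front of the channel,
the supremum of these rates is the capacity of an arbitrary channel. The
argument is that of \cite[Lemma 1]{M13}. Take a reliable code of rate $R'$ and
identify its messages with points of $\{1,\ldots,q\}^n$ for a constant $q$. Let
$X$ be a uniform message plus an independent uniform point of $[0,1)^n$, and
map $X$ to the codeword of that message. The uniform summand gives
(\ref{eq:regular}), while $\uH(\XX)=R'$ and $\oH(\XX|\YY)=0$.
\end{rem}

\section{Construction of Lossy Source Code}
\label{sec:lossy}

Let $Y$ be a source, $\mu_{X|Y}$ a test channel, and $d_n(x,y)$ any distortion
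function. The encoder and the decoder share $U$ and points $c_1,\ldots,c_J$,
where $J=\lceil e^{\e n}\rceil$. The points of $\bigcup_j\C_A(c_j)$ are ranked
in decreasing order of $\mu_X$.

Given $y$, the encoder draws $x$ from this union with probability proportional
to $\mu_{X|Y}(x|y)$ and sends its rank. An error is declared if all weights
vanish or the rank exceeds $e^{nR}$. The decoder outputs $x$.
Section~\ref{sec:proof-lossy} proves the following theorem.

\begin{thm}
\label{thm:lossy}
Let $(\XX,\YY)$ be regular. Let $\{\Lambda_n\}$ have exponent $t$ and satisfy
$D_{\Lambda_n}(s)=o(n)$. If $R>0$ and
\[
  \varphi(s)\leq\uH(\XX|\YY),\qquad t+R>\oH(\XX),
\]
then for every distortion level $D$ and every sufficiently small $\e>0$ there
are $U,c_1,\ldots,c_J$ for which the probability of an encoding error or a
distortion above $D$ is at most $P(d_n(X,Y)>D)+o(1)$. In particular, every
Poltyrev-good sequence, suitably scaled, attains every rate above
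$\oH(\XX)-\uH(\XX|\YY)$.
\end{thm}

\section{Proofs of Theorems}
\label{sec:proof}

We use three published results.
\begin{enumerate}
\item[(F1)] \emph{Geometric mean decomposition} \cite{GMD}. For a nonsingular
real square matrix $G$ there are orthogonal $Q_1,Q_2$ such that $Q_1GQ_2$ is
lower triangular and each of its diagonal entries equals the geometric mean of
the singular values of $G$.
\item[(F2)] \emph{Stam's isoperimetric inequality} \cite{DCT}. A smooth density
$p$ on $\RR^n$ with finite second moment and entropy $n\varphi(s)$ satisfies
$\int|\nabla\log p|^2p\geq n/s$.
\item[(F3)] \emph{Concentration} \cite{MECKES}. Let $n\geq3$. Let $f$ be
$\ell$-Lipschitz on the unit sphere of $\RR^n$, or on a connected component of
$O(n)$ with the Frobenius norm. Under the uniform distribution,
$\log Ee^{\theta[f-Ef]}\leq C_0\theta^2\ell^2/n$ for all real $\theta$, where
$C_0$ is an absolute constant.
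\end{enumerate}
The letter $C$ denotes constants that do not depend on $n$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}

For an integer $M\geq2$, we split a vector into blocks $X_1,\ldots,X_M$ of
length $m\equiv\lfloor n/M\rfloor$ and a remainder of length less than $M$.
Lemma~\ref{lem:predict} shows that, in a random basis, the entropy is accounted
for by the lengths of successive prediction errors. Lemma~\ref{lem:shear} shows
that the noise may be replaced by independent Gaussian blocks of those lengths.
A second use of Lemma~\ref{lem:shear} then equalizes the lengths.

The first lemma relies on a conditional central limit argument of the kind
developed by Reeves and Pfister \cite{RP19}\cite{R17b}.

\begin{lem}
\label{lem:predict}
There are $a\in(0,1)$ and $C_1$, depending only on $K$ and $\delta$, such that
the following holds for each $M$ as $n\to\infty$, uniformly in $S$. Write
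$X=S+\sqrt\delta Z$ in a uniformly random orthonormal basis $Q$. Put
$\lambda_b\equiv E[X_b|Q,X_{<b}]$ and $r_b\equiv|X_b-\lambda_b|^2/m$. Then
w.h.p.
\begin{equation}
  |X|^2\leq n/a,\qquad a\leq r_b\leq1/a,\qquad |\lambda_b|^2\leq m/a
  \quad\text{for all }b.
  \label{eq:good}
\end{equation}
If $\widetilde r_b$ is the point of $[a,1/a]$ nearest to $r_b$, then
\begin{equation}
  \sum_{b=1}^MmE\varphi(\widetilde r_b)
  \leq h(X)+C_1n\sqrt{\frac{\log M}M}+o(n).
  \label{eq:predict}
\end{equation}
\end{lem}

\noindent\emph{Proof:}
Since $S_b$ is a random projection of $S$, we have
$E[|S_b|-\sqrt{Km}]^+=o(\sqrt m)$. The same bound holds for
$\lambda_b=E[S_b|Q,X_{<b}]$ by Jensen's inequality. Since $Z_b$ is independent
of $S_b-\lambda_b$, we have $r_b=\delta+|S_b-\lambda_b|^2/m+o(1)$ in
probability. This gives (\ref{eq:good}).

Let $q_1,\ldots,q_n$ be the basis and put $\xi_k\equiv\langle q_k,X\rangle$.
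Let $\F_k$ be generated by $q_1,\xi_1,\ldots,q_k,\xi_k$, and let $\Pi_k$ be the
projection orthogonal to $q_1,\ldots,q_k$. For $k\leq[M-1]m$, put
\[
  \widehat S_k\equiv E[S|\F_k],\quad
  B_k\equiv\Pi_k[S-\widehat S_k],\quad
  \sigma_k\equiv\frac{|B_k|}{\sqrt{n-k}},\quad
  \Sigma_k\equiv E[B_kB_k^\top|\F_k].
\]
The variables $\sigma_k$ are bounded by a constant depending on $K$ and $M$.

\emph{Step 1: the covariances are small.}
Given $\F_k$, the vector $q\equiv q_{k+1}$ is uniform on the unit sphere in the
range of $\Pi_k$. Comparison with the linear estimate of $S$ from $\xi_{k+1}$
gives
\[
  E|\widehat S_{k+1}-\widehat S_k|^2
  \geq E\frac{|\Sigma_kq|^2}{q^\top\Sigma_kq+\delta}
  \geq\frac{[E|\Sigma_kq|]^2}{C}
  \geq\frac{[E\|\Sigma_k\|_F]^2}{3Cn}.
\]
The second inequality is Cauchy--Schwarz. The third follows from H\"older's
inequality and $E_q|\Sigma q|^4\leq3[E_q|\Sigma q|^2]^2$. The left sides sum to
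at most $Kn$. Hence the average of $E\|\Sigma_k\|_F$ over $k$ is $O(\sqrt n)$.

\emph{Step 2: one coordinate.}
We claim that
\begin{equation}
  h(\xi_{k+1}|\F_k,q)\geq E\varphi(\delta+\sigma_k^2)
  -C\sqrt{E\|\Sigma_k\|_F/n}-C/\sqrt n.
  \label{eq:one}
\end{equation}
Multiply $q$ by an independent length to obtain a Gaussian vector $g$ with
covariance $\Pi_k/[n-k]$, and put
$\zeta\equiv\langle g,B_k\rangle+\sqrt\delta Z_1'$. By Lemma~\ref{lem:cont} in
the Appendix, the left side of (\ref{eq:one}) differs from $h(\zeta|\F_k,g)$ by
$O(n^{-1/2})$.

Condition on $\F_k$. Then $h(\zeta|g)=h(\zeta)-I(g;\zeta)$ and
$h(\zeta)\geq h(\zeta|B_k)=E\varphi(\delta+\sigma_k^2)$. Let $p_g$ be the
density of $\zeta$ given $g$, and let $p\equiv Ep_g$. Jensen's inequality and
$\log(1+u^2)\leq u$ for $u\geq0$ give
\[
  I(g;\zeta)\leq\int p\log\left(1+\frac{\mathrm{Var}\,p_g}{p^2}\right)
  \leq\int\sqrt{\mathrm{Var}\,p_g(y)}\,dy.
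\]
Let $f(u)$ be the density of $\sqrt\delta Z_1'$ at $y-u$, and let $B_k'$ be an
independent copy of $B_k$. Then
\[
  \mathrm{Var}\,p_g(y)=E\,\mathrm{Cov}_g
  \big(f(\langle g,B_k\rangle),f(\langle g,B_k'\rangle)\big).
\]
For jointly Gaussian $u,u'$, interpolation of their covariance from zero gives
\[
  |\mathrm{Cov}(f(u),f(u'))|
  \leq|\mathrm{Cov}(u,u')|\sqrt{Ef'(u)^2\,Ef'(u')^2}.
\]
Here the variances are bounded, so that the square root is at most
$Ce^{-y^2/C}$. Also $E|\langle B_k,B_k'\rangle|\leq\|\Sigma_k\|_F$. Integrating
over $y$ and averaging over $\F_k$ proves (\ref{eq:one}).

Each of the last $n-[M-1]m$ coordinates has conditional entropy at least
$\varphi(\delta)$. By the chain rule and Step 1,
\begin{equation}
  h(X)\geq\sum_{k<[M-1]m}E\varphi(\delta+\sigma_k^2)+m\varphi(\delta)-o(n).
  \label{eq:chain}
\end{equation}

\emph{Step 3: one block.}
Let $b<M$, $j\equiv[b-1]m$, and $j\leq k<bm$. Both $S_b-\lambda_b$ and
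$\Pi_kB_j$ are uniformly random projections of $B_j$ of dimension at least $m$.
Thus $r_b=\delta+\sigma_j^2+o(1)$ and $|\Pi_kB_j|/\sqrt{n-k}=\sigma_j+o(1)$ in
probability. Furthermore, $|B_k-\Pi_kB_j|\leq|\widehat S_k-\widehat S_j|$, and
$u\mapsto\varphi(\delta+u^2)$ is $1/[2\sqrt\delta]$-Lipschitz. With
$\Delta_b\equiv E|\widehat S_{bm}-\widehat S_j|^2$, we obtain
\[
  E\varphi(\widetilde r_b)\leq E\varphi(\delta+\sigma_k^2)
  +\sqrt{\frac{\Delta_b}{4\delta[M-b]m}}+o(1).
\]
Since $\sum_b\Delta_b\leq Kn$, the sum of the square roots over all $k$ is at
most $\sqrt{Kmn[1+\log M]/4\delta}$. The last block contributes at most
$m\varphi(1/a)$ to (\ref{eq:predict}). The claim now follows from
(\ref{eq:chain}).\qd

In the rest of this subsection, all information quantities are conditioned on
$T$, which we omit. Put $\J(X)\equiv I(V;V+UX|U)$. This quantity is unchanged
by a fixed orthogonal transformation of $X$. The next proof uses the device of
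revealing a random number of extra observations to remove correlations
\cite{MON}.

\begin{lem}
\label{lem:shear}
Given $K,\eta,\e>0$ and $a\in(0,1)$, there are $\theta>0$ and $M_0$ such that
the following holds for each $M\geq M_0$ and all sufficiently large $n$. Let
$V=V_0+\sqrt\eta Z'$ with $E|V|^2\leq Kn$. Let $X$ be independent of $(V,T)$,
with a bounded density and a finite second moment. Suppose that functions
$\lambda_b=\lambda_b(X_{<b})$ and numbers $v_b\in[a,1/a]$ satisfy
\[
  E|\lambda_b|^2\leq m/a,\qquad
  E\big[|X_b-\lambda_b|-\sqrt{mv_b}\big]^2\leq\theta^2m.
\]
Let $\Gamma$ have independent centered Gaussian coordinates, with variance
$v_b$ in block $b$ and any variances in $[a,1/a]$ in the remainder. Then
$\J(X)\geq\J(\Gamma)-\e n$.
\end{lem}

\noindent\emph{Proof:}
In this proof $C$ depends only on $K,\eta,a$, and $C_\theta$ may also depend on
$\theta$. Round $\lambda_b$ to the grid $\theta\mathbb Z^m$. The second
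hypothesis then holds with $2\theta$, and $H(\lambda_b)\leq C_\theta m$.

Put $W\equiv U^\top V$, $L\equiv\lfloor\sqrt M\rfloor$, $M'\equiv M-L$, and
$P_j\equiv(W_{M'+1},\ldots,W_{M'+j})$. For $0\leq b\leq M'$, let
\[
  \Psi_b\equiv\frac1L\sum_{j=0}^{L-1}
  h\big((W_i+X_i)_{i\leq b},(W_i+\Gamma_i)_{b<i\leq M'}\,\big|\,U,P_j\big).
\]
Fix $b\geq1$, and let $F_j$ consist of $U$, $P_j$, $(W_i+X_i)_{i<b}$ and
$(W_i+\Gamma_i)_{b<i\leq M'}$. Then $\Psi_b-\Psi_{b-1}$ is the average over $j$
of $h(W_b+X_b|F_j)-h(W_b+\Gamma_b|F_j)$.

Let $\rho$ be independent and uniform on $O(m)$, and put
$\Xi\equiv\rho[X_b-\lambda_b]$. Rotating the $b$-th block of columns of $U$
preserves the law of $U$ and leaves the other blocks of $W$ unchanged. Hence
\begin{align*}
  h(W_b+X_b|F_j)&=h(W_b+\rho X_b|F_j,\rho)\\
  &\geq h(W_b+\Xi|F_j,\rho,\lambda_b)\\
  &\geq I(W_b;W_b+\Xi|F_j,\rho,\lambda_b)+h(X_b|X_{<b})\\
  &\geq I(W_b;W_b+\Xi|F_j,\lambda_b)+h(X_b|X_{<b})\\
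  &\geq h(W_b+\Xi|F_j,\lambda_b)-m\varphi(v_b)-C\theta m+h(X_b|X_{<b}).
\end{align*}
The second inequality holds because $(W_b,F_j,\rho,\lambda_b)$ depends on $X$
only through $X_{<b}$. The third holds because $\rho$ is independent of
$(W_b,F_j,\lambda_b)$. The last is the Gaussian bound on the entropy of $\Xi$.

The direction of $\Xi$ is uniform and independent of
$(|\Xi|,W_b,F_j,\lambda_b)$. We may therefore give $\Gamma_b$ the same
direction and an independent length, so that $E|\Xi-\Gamma_b|^2\leq9\theta^2m$
for large $m$. The block $W_b$ contains Gaussian noise of variance $\eta$ that
is independent of all the other variables involved. Lemma~\ref{lem:cont} gives
\begin{align*}
  h(W_b+\Xi|F_j,\lambda_b)&\geq h(W_b+\Gamma_b|F_j,\lambda_b)-C\theta m\\
  &\geq h(W_b+\Gamma_b|F_j)-I(W_b;\lambda_b|F_j)-C\theta m.
\end{align*}
Exchanging the column blocks $b$ and $M'+j+1$ of $U$ and using the chain rule,
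we have
\[
  \sum_{j=0}^{L-1}I(W_b;\lambda_b|F_j)
  =\sum_{j=0}^{L-1}I(W_{M'+j+1};\lambda_b|F_j)
  =I(P_L;\lambda_b|F_0)\leq C_\theta m.
\]
Summation over $b$ yields
\[
  \Psi_{M'}-h(X_{\leq M'})
  \geq\Psi_0-h(\Gamma_{\leq M'})-[C\theta+C_\theta/L]n.
\]
The left side is at most $I(V;W_{\leq M'}+X_{\leq M'}|U)\leq\J(X)$. On the
right side, removing the conditioning on $P_j$ costs at most
$I(W_{\leq M'};P_L|U)\leq[Lm/2]\log(K/\eta)$. Restoring the omitted coordinates
of $W+\Gamma$ adds at most $[1/2]\log(1+K/a)$ to the mutual information for
each coordinate. Thus
$\Psi_0-h(\Gamma_{\leq M'})\geq\J(\Gamma)-C[Lm+M]$. We first choose $\theta$
small and then $M_0$ large.\qd

We now prove the theorem. Replacing $V$ by $V+\sqrt\eta Z'$ does not decrease
$I_V$. By (\ref{eq:addnoise}) in the Appendix, it increases $\J(X)$ by at most
$n\eta/2\delta$. We may therefore take $\eta=\e\delta$ and assume that $V$ has
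the form required in Lemma~\ref{lem:shear}. Take $a$ from
Lemma~\ref{lem:predict} and $\theta,M_0$ from Lemma~\ref{lem:shear}. Choose
$M\geq M_0$ with $C_1\sqrt{[\log M]/M}\leq\e$.

Round $\sqrt{\widetilde r_b}$ upward to a grid in $[\sqrt a,1/\sqrt a]$ with
mesh at most $\min\{\theta,\e\sqrt a\}$, and call the result $\sqrt{v_b}$. Let
$\bar v$ be the geometric mean of $v_1,\ldots,v_M$. Let $\tau$ record these
numbers and whether (\ref{eq:good}) holds. It takes a bounded number of values,
so that conditioning on it increases $\J(X)$ by at most $O(1)$. For fixed $Q$
and a value of $\tau$ for which (\ref{eq:good}) holds, Lemma~\ref{lem:shear}
applies to the conditional law of $X$ and gives the lower bound
$\J(\Gamma)-\e n$. We give variance $\bar v$ to the remainder of $\Gamma$.

Apply (F1) to $\mathrm{diag}(\sqrt{v_1},\ldots,\sqrt{v_M})$. It shows that an
orthogonal image of $\Gamma$ has blocks of the form
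\[
  \sum_{i<b}g_{bi}Z_i+\sqrt{\bar v}Z_b.
\]
The sum over $i<b$ is a function of the preceding blocks, and its second moment
is at most $m\max_iv_i\leq m/a$. Lemma~\ref{lem:shear} applies again and gives
$\J(\Gamma)\geq I_V(\bar v)-\e n$. Since $I_V(\bar v)=O(n)$ and
(\ref{eq:good}) holds w.h.p., we have
\begin{equation}
  \J(X)\geq EI_V(\bar v)-2\e n-o(n).
  \label{eq:almost}
\end{equation}

It remains to compare $\bar v$ with $N(X)$. Put
$\Delta\equiv n\varphi(\bar v)-\imath(X)$. By (\ref{eq:predict}),
$E\Delta\leq2\e n+o(n)$. For fixed $Q$ and $v_1,\ldots,v_M$, consider the set
of $x$ with $|x|^2\leq n/a$ and $|x_b-\lambda_b(x_{<b})|^2\leq mv_b$ for all
$b$. Its volume is at most $e^{n\varphi(\bar v)+o(n)}$ by Fubini's theorem.
Hence $P(\Delta<-\e n)\to0$. Moreover,
\begin{equation}
  0\leq\imath(X)-\frac n2\log(2\pi\delta)\leq\frac{[|X|+\sqrt{Kn}]^2}{2\delta},
  \label{eq:ui}
\end{equation}
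so that $\Delta/n$ has a bounded second moment. It follows that
$E\Delta^+\leq3\e n+o(n)$.

Finally, $I_V(s)$ is non-increasing and $I_V(s)+n\varphi(s)$ is non-decreasing.
Thus $I_V(\bar v)\geq I_V(N(X))-\Delta^+$. Together with (\ref{eq:almost}),
this proves (\ref{eq:main}) with $6\e$ in place of $\e$.\qd

\subsection{Proof of Corollary~\ref{cor:lattice}}
\label{sec:proof-lattice}

Let $V$ be white Gaussian with a large variance $P$, and let
$T\equiv V\bmod\Lambda$. Given $V+UX$ and $U$, the variables $T$ and $AX$
determine each other, and so do $V$ and $X$. Therefore
\begin{align*}
  I(V;V+UX|U,T)&=H(V|T)-H(X|AX,U,V+UX)\\
  &\leq H(V|T)-H(X|AX,U)+\frac{n[K+\delta]}{2P},
\end{align*}
where the last term bounds $I(X;V+UX|U)$. In the same way,
$I_V(s)\geq H(V|T)-H_\Lambda(s)$. Taking $P$ large and applying
Theorem~\ref{thm:main}, we obtain
\[
  H(X|AX,U)\leq EH_\Lambda(N(X))+\e n.
\]
By (\ref{eq:DH}), this is equivalent to $D(AX|U)\leq ED_\Lambda(N(X))+\e n$.
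Adding independent noise shows that $H_\Lambda$ is non-decreasing and
$D_\Lambda$ is non-increasing. Their difference is
$n\varphi(s)-\log\det\Lambda$. These facts give (\ref{eq:corH}) and
(\ref{eq:corD}).\qd

\subsection{Proof of Theorem~\ref{thm:crp}}
\label{sec:proof-crp}

We first obtain a short list of candidates, then an approximate estimate, and
finally the exact point. In this subsection $\Lambda=\Lambda_n$ and $\G=\G_n$
satisfy the assumptions of the theorem, and $\delta\equiv r^2/16$. By
Lemma~\ref{lem:lattice} in the Appendix, for large $n$ and all $w$,
\begin{equation}
  \#\{v\in\Lambda:|v|^2\leq w\}\leq2e^{w/2s}.
  \label{eq:count}
\end{equation}
In Lemmas~\ref{lem:list} and \ref{lem:close}, the matrix $U$ need not be
uniform or independent of the source. This freedom is what yields an
exponential error bound.

\begin{lem}
\label{lem:list}
Assume that $S\in\G^{r/2}$ and $D(P_{US}\|\Haar\times P_S)=o(n)$, and put
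$X\equiv S+\sqrt\delta Z$. There are lists $\cL(U,c)$ of size $e^{o(n)}$ such
that $X\in\cL(U,AX)$ w.h.p.
\end{lem}

\noindent\emph{Proof:}
Let $p$ be the density of $X$ and put $\ell\equiv[\sqrt K+r]\sqrt n$. Define
\[
  f(U,x)\equiv\log\sum_{v\in\Lambda:|v|\leq2\ell}\frac{p(x+U^\top v)}{p(x)}
\]
for $|x|\leq\ell$, and $f\equiv0$ otherwise. Then $f\geq0$. Let $E_0$ denote
the expectation when $U$ is uniform and independent of $X$. Under that law,
$E_0f\leq H(X|AX,U)$. Since $X\in\G^r$ w.h.p.\ and $t<\varphi(s)$, we have
$\imath(X)\leq n\varphi(s)$ w.h.p. Hence (\ref{eq:corH}), (\ref{eq:ui}) and
Lemma~\ref{lem:lattice} give $E_0f=o(n)$.

We have $\delta\nabla\log p(y)=E[S|X=y]-y$. Thus $f(\cdot,x)$ is $Cn$-Lipschitz
for each $x$. Since $f\geq0$, its mean over either component of $O(n)$ is at
most twice its mean over $O(n)$. We apply (F3) and the variational formula for
divergence to the conditional law of $U$ given $X$. For every $\theta>0$, this
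gives
\[
  Ef\leq2E_0f+C\theta n+o(n)/\theta.
\]
Therefore $Ef=o(n)$, and $f(U,X)\leq\e_nn$ w.h.p.\ for some $\e_n\to0$.

Let $\cL(U,c)$ consist of the points $x\in\C_A(c)$ with $|x|\leq\ell$ and
$f(U,x)\leq\e_nn$. Each of them carries at least a fraction $e^{-\e_nn}$ of the
total $p$-weight of the coset points of norm at most $\ell$. Hence there are at
most $e^{\e_nn}$ of them.\qd

\begin{lem}
\label{lem:close}
Assume that $(U,X,X')$ and $(U,X',X)$ have the same law, $X\in\G$, $AX=AX'$,
and $D(P_{UX}\|\Haar\times P_X)=o(n)$. Then $E|X-X'|^2=o(n)$.
\end{lem}

\noindent\emph{Proof:}
Fix a large $P$, and then $\gamma\in(0,1)$ with
$\sqrt\gamma[2\sqrt K+\sqrt P]<r/2$. Independently of $(U,X,X')$, draw a
uniform subspace $\cE$ of dimension $m\equiv\lfloor\gamma n\rfloor$. Draw also
a uniform orthogonal map $\rho$ of $\cE$, extended by the identity on
$\cE^\perp$, and a white Gaussian vector $\xi\in\cE$ of variance $P$. A
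subscript $\cE$ denotes projection onto $\cE$. Put
\[
  U_0\equiv U\rho^\top,\quad
  \widetilde X\equiv\rho X+\xi+\sqrt\delta Z,\quad
  \widetilde X'\equiv\rho X'+\xi+\sqrt\delta Z,\quad
  w\equiv\widetilde X'-\widetilde X.
\]
The vectors $U_0\widetilde X$ and $U_0\widetilde X'$ have the same residue $c$
modulo $\Lambda$.

If $U$ were uniform and independent of $X$, then $U_0$ would be uniform and
independent of $(X,\cE,\rho,\xi)$. The actual law of $(U_0,X,\cE,\rho,\xi)$ has
divergence $o(n)$ from this product law. By the choice of $\gamma$,
$\rho X+\xi\in\G^{r/2}$ w.h.p. We apply Lemma~\ref{lem:list} to $U_0$ and this
vector, replacing the vector by a fixed point of $\G$ in the exceptional case.
Then $\widetilde X\in\cL(U_0,c)$ w.h.p., and by symmetry
$\widetilde X'\in\cL(U_0,c)$ w.h.p. The vector $U_0w$ is a lattice point of
norm at most $2\sqrt{Kn}$, so that it takes $e^{O(n)}$ values by
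(\ref{eq:count}). Fano's inequality gives $H(w|U_0,c)=o(n)$.

Let $\mathsf D$ be the divergence from the uniform law of the conditional law
of $\rho$ given $(X,\cE,U_0,\widetilde X,w)$. By the chain rule,
\[
  E\mathsf D\leq o(n)+I(\rho;\widetilde X|X,\cE,U_0)+H(w|U_0,c)
  \leq\frac{Km}{2P}+o(n).
\]
Here we used that $\widetilde X$ reveals $\rho X_{\cE}$ only through Gaussian
noise of variance at least $P$. For uniform $\rho$ and fixed $u,u'\in\cE$, we
have $\log Ee^{\theta\langle u,\rho u'\rangle}\leq\theta^2|u|^2|u'|^2/2m$. The
variational formula and the Cauchy--Schwarz inequality now give
\[
  |E\langle w,\rho X_{\cE}\rangle|
  \leq E\left[|w_{\cE}||X_{\cE}|\sqrt{2\mathsf D/m}\right]
  \leq3Km\sqrt{K/P+o(1)}.
\]
On the other hand, $w=\rho[X'-X]$ and $\cE$ is independent of $(X,X')$. By the
symmetry between $X$ and $X'$,
\[
  E\langle w,\rho X_{\cE}\rangle=\frac mnE\langle X'-X,X\rangle
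  =-\frac m{2n}E|X-X'|^2.
\]
Since $P$ is arbitrary, the lemma follows.\qd

To separate nearby coset points, we construct a function that behaves locally
like a Gaussian log-likelihood. Let
\[
  \cH\Phi\equiv\mathrm{tr}\nabla^2\Phi+\tfrac12|\nabla\Phi|^2
\]
be Hyv\"arinen's score \cite{HYV}, which is convex in $\Phi$. The last step
below is the regularization of Lasry and Lions \cite{LL}.

\begin{lem}
\label{lem:potential}
Let $\varphi(s_1)>t$. There is $C_2$, depending only on $K$ and $r$, such that
for all sufficiently large $n$ some smooth function $\Phi$ satisfies
\[
  \|\nabla^2\Phi\|_{\mathrm{op}}\leq C_2,\qquad
  |\nabla\Phi|\leq C_2\sqrt n,\qquad
  \cH\Phi\leq-\frac n{2s_1}\qquad\text{on }\G^{r/4}.
\]
\end{lem}

\noindent\emph{Proof:}
Choose $s_0<s_1$ with $\varphi(s_0)>t$. Let $S$ have any law $\nu$ on
$\G^{r/2}$, and let $p$ be the density of $S+\sqrt\delta Z$. This vector has
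power $O(n)$ and lies in $\G^r$ w.h.p. Hence its entropy is at most $nt+o(n)$,
uniformly in $\nu$. Put $\Phi_\nu(x)\equiv E\log p(x+\sqrt\delta Z)$. By
convexity, integration by parts, and (F2),
\[
  \int\cH\Phi_\nu\,d\nu\leq\int[\cH\log p]\,p
  =-\frac12\int|\nabla\log p|^2p\leq-\frac n{2s_0}.
\]

In the space of continuous functions on $\G^{r/2}$, the convex hull of the
functions $\cH\Phi_\nu$ must meet the open convex set $\{f:f<-n/2s_1\}$.
Otherwise the Hahn--Banach theorem would give a probability measure $\nu$ that
violates the last display. Hence a finite convex combination $\Phi_0$ of the
functions $\Phi_\nu$ satisfies $\cH\Phi_0\leq-n/2s_1$ on $\G^{r/2}$. From
$\log p$ it inherits the global bounds
\[
  \nabla^2\Phi_0\succeq-I/\delta,\qquad
  |\delta\nabla\Phi_0(y)+y|\leq[\sqrt K+r]\sqrt n.
\]

For $0<\alpha\leq\delta/2$, let
\[
  \Phi(x)\equiv\min_y\left[\Phi_0(y)+\frac{|x-y|^2}{2\alpha}\right].
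\]
The objective is strongly convex, and its minimizer solves
$x=y+\alpha\nabla\Phi_0(y)$. Thus $\Phi$ is smooth and
$\nabla\Phi(x)=\nabla\Phi_0(y)$. Each eigenvalue $u$ of $\nabla^2\Phi_0(y)$
gives the eigenvalue $u/[1+\alpha u]$ of $\nabla^2\Phi(x)$. This value is at
most $u$ and lies in $[-2/\delta,1/\alpha]$. In particular,
$\cH\Phi(x)\leq\cH\Phi_0(y)$.

For $x\in\G^{r/4}$, the gradient bound gives $|y|\leq C\sqrt n$ and
$|\nabla\Phi_0(y)|\leq C\sqrt n$, where $C$ does not depend on $\alpha$. If
$C\alpha\leq r/4$, then $y\in\G^{r/2}$, and the lemma follows.\qd

We now prove the theorem. Let $U$ again be uniform and independent of $X$. Let
$X'$ be drawn independently from the conditional law of $X$ given $(U,AX)$. We
claim that for each $\eta>0$ there is $\kappa'>0$ such that
\begin{equation}
  P(|X-X'|^2>\eta n)\leq e^{-\kappa'n}
  \label{eq:far}
\end{equation}
for all large $n$, uniformly in $\G$ and the law of $X$. Otherwise this event
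has probability $e^{-o(n)}$ along some sequence of sources. After conditioning
on the event, the triple $(U,X,X')$ satisfies the assumptions of
Lemma~\ref{lem:close} but not its conclusion.

Choose $s_1<s$ with $\varphi(s_1)>t$, and take $\Phi$ from
Lemma~\ref{lem:potential}. Consider the decoder that draws $X'$ and then
maximizes $\Phi$ over the coset points within distance $\sqrt{\eta n}$ of $X'$.
Outside the event in (\ref{eq:far}), it succeeds whenever $x=X$ satisfies
\begin{equation}
  \Phi(x+U^\top v)<\Phi(x)\quad
  \text{for all }v\in\Lambda\text{ with }0<|v|^2\leq4\eta n.
  \label{eq:local}
\end{equation}

Fix $x\in\G$, and put
\[
  g\equiv\nabla\Phi(x),\qquad\beta\equiv\frac{|g|^2}{2n}+\frac1{2s_1}.
\]
Choose $\theta\in(0,1/4s_1)$ with $s_2\equiv s_1/[1-4\theta s_1]^2<s$. If
$\eta$ is small, Lemma~\ref{lem:potential} gives
$\mathrm{tr}\nabla^2\Phi\leq-n[\beta-\theta]$ on the ball of radius
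$2\sqrt{\eta n}$ around $x$. For $v$ as in (\ref{eq:local}), put
\[
  \Omega_v\equiv\Phi(x+U^\top v)-\Phi(x)-\langle Ug,v\rangle.
\]
The mean value inequality for superharmonic functions gives
$E\Omega_v\leq-[\beta-\theta]|v|^2/2$. As a function of the uniform unit vector
$U^\top v/|v|$, the variable $\Omega_v$ is $C_2|v|^2$-Lipschitz. By (F3),
\[
  P\big(\Omega_v>-[\beta-2\theta]|v|^2/2\big)
  \leq\exp\left(-\frac{\theta^2n}{16C_0C_2^2}\right).
\]
The exponent does not depend on $\eta$, and by (\ref{eq:count}) there are at
most $2e^{2\eta n/s}$ vectors $v$. We fix $\eta$ so small that the union of
these events has exponentially small probability. Outside the union,
\[
  \Phi(x+U^\top v)-\Phi(x)
  \leq[\beta-2\theta]\left[\langle z,v\rangle-\frac{|v|^2}2\right],
  \qquad z\equiv\frac{Ug}{\beta-2\theta}.
\]
Hence (\ref{eq:local}) holds if $z$ is in the interior of the Voronoi cell.

The vector $z$ is uniform on a sphere. Since $\beta^2\geq|g|^2/ns_1$ and
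$\beta\geq1/2s_1$, we have $|z|^2\leq ns_2$. If $z$ is outside the interior of
the cell, then so is every longer vector in the same direction. The probability
of this event is therefore at most
\[
  \frac{P_\Lambda(s)}{P(s|Z|^2\geq ns_2)}\leq2P_\Lambda(s)
\]
for large $n$. The maximum a posteriori decoder is at least as good as the
decoder we have analyzed.\qd

\subsection{Proof of Theorem~\ref{thm:general}}
\label{sec:proof-general}

Put $X_\delta\equiv X+\sqrt\delta Z$, $\imath\equiv\imath(X|Y)$,
$\imath_\delta\equiv\imath(X_\delta|Y)$, and
$\omega\equiv E[\imath_\delta-\imath]$. Direct integration gives
$Ee^{\imath-\imath_\delta}\leq1$. Hence
\begin{equation}
  E|\imath_\delta-\imath|\leq\omega+2,
  \label{eq:smooth}
\end{equation}
where $\limsup\omega/n$ tends to zero with $\delta$ by (\ref{eq:regular}).

(a) Choose $\oH(\XX|\YY)<t_0<t<\varphi(s)$ and $\e>0$. By (\ref{eq:smooth}),
there is $\delta$ such that $P(\imath_\delta>nt_0)\leq\e$ for large $n$. The
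set $\mathcal T_y\equiv\{x:\mu_{X_\delta|Y}(x|y)\geq e^{-nt_0}\}$ has volume at
most $e^{nt_0}$. Let
\[
  \G_y\equiv\{x:|x|^2\leq Kn,\ P(x+\sqrt\delta Z\in\mathcal T_y)\geq1/2\}.
\]
This set is compact, and $P(X\notin\G_Y)\leq2\e$. For $x'\in\G_y^r$, a change
of Gaussian measure and the Cauchy--Schwarz inequality give
$P(x'+\sqrt\delta Z\in\mathcal T_y)\geq e^{-nr^2/\delta}/4$. Integrating over
$x'$, we obtain $\mathrm{vol}(\G_y^r)\leq4e^{n[t_0+r^2/\delta]}\leq e^{nt}$ for
a small fixed $r$. We apply Theorem~\ref{thm:crp} to the law of $X$ given $Y=y$
and $X\in\G_y$. The error probability is at most $2\e+o(1)$, and $\e$ is
arbitrary.

(b) By data processing,
\[
  D(AX|U,Y)-D(AX_\delta|U,Y)=I(Z;AX_\delta|U,Y)\leq I(Z;X_\delta|Y)=\omega.
\]
We apply (\ref{eq:corD}) for each value of $Y$. For fixed $\delta$, the
variable $\imath_\delta/n$ is bounded below. The assumption on $\uH(\XX|\YY)$
and (\ref{eq:smooth}) then give
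$E[n\varphi(s)-\imath_\delta]^+\leq\omega+o(n)$. Thus
$D(AX|U,Y)\leq2\omega+o(n)$, and we let $\delta\to0$.\qd

\subsection{Proof of Theorem~\ref{thm:channel}}
\label{sec:proof-channel}

Choose the labels independently and uniformly. Consider the reference
experiment in which $(X,Y)$ has the given law, $c=AX$, and $m=BX$. Given $U$,
the density of $c$ is $\pi(c)\equiv\sum_{x\in\C_A(c)}\mu_X(x)$. For each $\e>0$
we have $\pi(c)\geq e^{-n[t+\e]}$ w.h.p., because the cell has volume
$e^{nt+o(n)}$. If $\e$ is small, the conditional probability $\mu_X(X)/\pi(c)$
of $X$ within its coset is therefore at most $e^{-n[R+\e]}$ w.h.p.

Discard the coset points of larger conditional probability. For the remaining
points, a variance computation shows that the expected $L^1$ distance between
the law of the label and its mean is $O(e^{-n\e/2})$. Hence, up to variational
distance $o(1)$, $m$ is uniform and independent of $(U,B,c)$.

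Given $(U,B,c,m)$, the law of $(X,Y)$ is the one produced by the encoder and
the channel. The decoding error in the reference experiment vanishes by
Theorem~\ref{thm:general}(a). It therefore also vanishes for a uniform message,
on average over $(U,B,c)$, and we fix a good choice. For the last assertion,
take $\oH(\XX|\YY)<\varphi(s)<t<\uH(\XX)-R$.\qd

\subsection{Proof of Theorem~\ref{thm:lossy}}
\label{sec:proof-lossy}

Choose $c_1,\ldots,c_J$ independently and uniformly. In the reference
experiment, $(X,Y)$ has the given law and one uniformly chosen $c_j$ is
replaced by $AX$. Given $(U,Y,c_1,\ldots,c_J)$, the law of $X$ in that
experiment is the law used by the encoder.

Let $w$ be the density of $AX$ given $(U,Y)$ relative to the uniform law. The
$L^1$ distance between the two experiments is $E|J^{-1}\sum_jw(c_j)-1|$. By
truncation and a variance bound, it is at most
\[
  2P\big(w(AX)>e^{\e n/2}\big)+e^{-\e n/4}.
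\]
Theorem~\ref{thm:general}(b) gives $E\log w(AX)=o(n)$, while
$E[-\log w(AX)]^+\leq1$. Hence this distance vanishes.

It follows that the encoder output has distortion above $D$ with probability at
most $P(d_n(X,Y)>D)+o(1)$, and that it satisfies
$\mu_X(x)\geq e^{-n[\oH(\XX)+\e]}$ w.h.p. The expected number of points of
$\bigcup_j\C_A(c_j)$ with the latter property is at most
$Je^{n[\oH(\XX)+\e]}/\det\Lambda$. This is $o(e^{nR})$ for small $\e$, so that
the rank is at most $e^{nR}$ w.h.p. We fix a good choice of
$U,c_1,\ldots,c_J$. For the last assertion, take $t=\varphi(s)=\uH(\XX|\YY)$
and use Lemma~\ref{lem:lattice}.\qd

\appendix

\subsection{Continuity of Smoothed Entropy}

The following bound is of the type proved by Polyanskiy and Wu \cite{PW}. We
include a short proof.

\begin{lem}
\label{lem:cont}
Let $W,W'\in\RR^m$ have finite second moments, and let $Z$ be independent of
$(W,W',F)$. Then
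\[
  |h(W+\sqrt\delta Z|F)-h(W'+\sqrt\delta Z|F)|\leq\sqrt{mE|W-W'|^2/\delta}.
\]
\end{lem}

\noindent\emph{Proof:}
Since $I(W;W+\sqrt\delta Z|F)$ is non-increasing in $\delta$, every $\eta>0$
satisfies
\begin{equation}
  h(W+\sqrt{\delta+\eta}Z|F)\leq h(W+\sqrt\delta Z|F)+\frac{m\eta}{2\delta}.
  \label{eq:addnoise}
\end{equation}
Put $\Xi\equiv W-W'+\sqrt\eta Z'$. The left side of (\ref{eq:addnoise}) equals
$h(W'+\sqrt\delta Z+\Xi|F)$, which is at least
\[
  h(W'+\sqrt\delta Z|F,\Xi)\geq h(W'+\sqrt\delta Z|F)-I(W-W';\Xi|F).
\]
The last mutual information is at most $E|W-W'|^2/2\eta$. We optimize over
$\eta$ and then exchange $W$ and $W'$.\qd

\subsection{Consequences of Gaussian Reliability}

\begin{lem}
\label{lem:lattice}
Every lattice satisfies
$\sum_{v\in\Lambda}e^{-|v|^2/2s}\leq1/[1-P_\Lambda(s)]$. If
$P_{\Lambda_n}(s)\to0$, then $H_{\Lambda_n}(s)=o(n)$. If $\{\Lambda_n\}$ is
Poltyrev-good with exponent $\varphi(s)$, then $D_{\Lambda_n}(s)=o(n)$.
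\end{lem}

\noindent\emph{Proof:}
The Voronoi cell is symmetric about the origin. Hence $\sqrt sZ$ falls in the
cell of $v$ with probability at least $e^{-|v|^2/2s}[1-P_\Lambda(s)]$.
Summation over $v$ gives the first claim.

Let $\widehat v$ be the lattice point nearest to $\sqrt sZ$. It is zero with
probability $1-P_\Lambda(s)$, and $|\widehat v|\leq2\sqrt s|Z|$. By the first
claim and Gibbs' inequality,
\[
  H_\Lambda(s)\leq H(\widehat v)
  \leq\frac{E|\widehat v|^2}{2s}-\log[1-P_\Lambda(s)]=o(n).
\]
In the Poltyrev-good case, (\ref{eq:DH}) gives
$D_\Lambda(s)\leq D_\Lambda(s')=n[\varphi(s)-\varphi(s')]+o(n)$ for each
$s'<s$. We let $s'\to s$.\qd

\end{document}
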